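# A sharp threshold for the true identification of changes in mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** A penalty has the true identification property of Ng, Lee and Lee if every local solution in a search space recovers the number, locations and sizes of the changes. For univariate least squares with i.i.d. errors of finite variance, we give a necessary and sufficient condition for some non-random, non-decreasing, lower semicontinuous penalty to have this property uniformly over a class of step signals. Suppose that the signals are bounded, with regimes of length proportional to $n$ and jumps of order at least $n^{-\delta}$, and that the search space requires regimes of length at least $n^\kappa$ and a positive minimum jump. Then the property is attainable if and only if $\delta<\max\{\kappa-1/2,\,1/4\}$. For $\kappa-1/2\le\delta<1/4$, the best accuracy of the levels deteriorates from $n^{-1/2}$ to $n^{\delta-1/2}$.

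*Keywords:* change point; local solution; lower bound; non-convex penalty

## 1. Introduction

Changes in the mean of a sequence are often estimated by penalizing the differences of successive fitted values. The statistical limits of this problem are well understood; see [8,9]. If the errors are sub-Gaussian and the regimes have length proportional to $n$, the global minimizer of the $\ell_0$-penalized sum of squares finds all jumps of size $n^{-\delta}$ for every $\delta<1/2$.

Iterative algorithms, however, generally return local solutions. For the LASSO penalty the local solution is unique, but Rojas and Wahlberg [6] showed that it has false change points between two successive jumps in the same direction. Mildly non-convex penalties that keep the criterion convex are studied in [4,7]. The general theory of local optima in [3] rests on restricted strong convexity, which is unsuited to the nearly collinear step functions of the change-point problem.

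Ng, Lee and Lee [5] proposed that *all* local solutions in a search space should be consistent, and called this the true identification property. Their search space requires fitted regimes longer than $n^\kappa$ and fitted jumps larger than $n^{-\delta}$. For a fixed signal and a general likelihood, they obtained the property with two new penalties. Their tuning conditions force $\delta<\kappa-1/2$, and their rates for the levels and relative locations approach $n^{-1/2}$. It is natural to ask whether another penalty could do better, and how small the true jumps may be.

We answer these questions for univariate least squares, with the property required uniformly over a class of signals. The lower bound covers every non-random, non-decreasing, lower semicontinuous penalty, and explicit penalties match it. For bounded signals with regimes of length proportional to $n$ and jumps of order at least $n^{-\delta}$, there are three cases.

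- If $\delta<\kappa-1/2$, true identification is possible with essentially root-$n$ accuracy of the levels.
- If $\kappa-1/2\le\delta<1/4$, it is still possible, but the best accuracy is essentially $n^{\delta-1/2}$.
- Otherwise it is impossible.

The exponent $1/4$ comes from a conflict between small and large jumps. A penalty that resolves two small successive jumps must either shrink them heavily or admit a local solution that splits some larger jump in two.

The closest earlier lower bound known to us is that of Zhang, Wainwright and Jordan [10]. For a specially constructed regression design, they showed that coordinate-separable penalties have local optima with large prediction error. Here the design is fixed by the problem, the bad solutions must lie in the search space, and the number of changes is at issue. We use the restricted local solutions of [5] and the staircase argument of [6]. The main new step is the construction of split solutions for an arbitrary penalty (Lemma B.3).

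Section 2 sets up the problem, Section 3 states the results, and Section 4 discusses their scope. Appendix A gives conditions for local minimality, and Appendix B contains the proofs.

## 2. Change-point problems

### 2.1. Model specification

Let $X_i=\mu_i+\varepsilon_i$, $i=1,\dots,n$. The errors are i.i.d. with mean zero and variance one, and their law does not depend on $n$.

For $\theta\in\mathbb R^n$, write $\xi_t=\theta_{t+1}-\theta_t$. If $\xi_t\ne0$, then $t$ is a *change point* with *jump size* $|\xi_t|$. The maximal intervals on which $\theta$ is constant are its *regimes*, and its values on them are its *levels*.

The signal class $\mathcal M=\mathcal M(L,d,M)$ consists of all $\mu\in[0,M]^n$ whose regimes have length at least $L$ and whose jump sizes are at least $2d$. The change points of $\mu$ are $\tau_1<\dots<\tau_k$, where $k\ge0$. Set $\tau_0=0$ and $\tau_{k+1}=n$.

### 2.2. Penalized estimation

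A *penalty* is a non-decreasing, lower semicontinuous function $P:[0,\infty)\to[0,\infty)$ with $P(0)=0$. It is non-random, but may depend on $n$ and on all the parameters in (R1)–(R3) below. A *local solution* is a local minimizer over $\mathbb R^n$ of

$$Q(\theta)=\frac12\sum_{i=1}^n(X_i-\theta_i)^2+\sum_{t=1}^{n-1}P(|\xi_t|).$$

For Gaussian errors this is the criterion of [5]. Up to additive constants, the class contains the LASSO, SCAD, bridge and $\ell_0$ penalties and both modified penalties of [5]. Neither concavity nor continuity is assumed.

The upper bounds use the *tapered penalty*, defined by

$$P'(z)=\lambda-a\,\{\min(z,b)-d/2\}_+ .\tag{2.1}$$

If $a(b-d/2)=\lambda$, this is the SCAD penalty of [2] with freely chosen knots. If $a(b-d/2)<\lambda$, it is such a penalty plus a LASSO term.

### 2.3. Search space

The search space $\aleph=\aleph(h,f)$ consists of all $\theta$ whose regimes have length at least $h$ and whose jump sizes are at least $f$.

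Given tolerances $r$ and $s$, call $\theta$ *accurate* if it has exactly $k$ change points and, for every $j$, its $j$th change point is within $s$ of $\tau_j$ and its $j$th level is within $r$ of the $j$th true level.

All parameters may depend on $n$. The following conditions are assumed throughout.

(R1) $h$ and $L$ are integers with $1\le h\le L\le n/4$.

(R2) $0<f\le d\le1$ and $M\ge9d$.

(R3) $0<r\le d/2$ and $0<s\le L/2$.

**Definition 2.1.** *A sequence of penalties has the uniform true identification property if each of the following holds with probability tending to one, uniformly over $\mu\in\mathcal M$:*

(TI1) *$\aleph$ contains an accurate local solution;*

(TI2) *every local solution in $\aleph$ is accurate.*

*The property is called attainable if such a sequence exists.*

## 3. Main results

### 3.1. Attainability of true identification

Define

$$\rho=\min\big\{Lr,\ sd,\ d\max(h,\,Lr/M)\big\}.$$

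**Theorem 3.1.** *Under* (R1)–(R3), *the uniform true identification property is attainable if and only if $\rho/\sqrt n\to\infty$. The condition remains necessary if $\mathcal M$ is restricted to signals with at most two change points.*

The next theorem gives the penalties when $f=d$. For $f<d$, a steep linear piece is added below $d$. The constants have not been optimized.

**Theorem 3.2.** *Assume* (R1)–(R3) *and $f=d$. Choose the parameters in* (2.1) *as follows.*

(i) *Short taper: if $h\ge Lr/M$, take $\lambda=\rho/50$, $a=2\lambda/d$ and $b=d$.*

(ii) *Long taper: if $h<Lr/M$, take $\lambda=\rho M/(50d)$, $a=\lambda/(4M)$ and $b=2M$.*

*For every $\mu\in\mathcal M$, with probability at least $1-1600^2n/\rho^2$, all local solutions in $\aleph$ are accurate and there is one whose change points are exactly $\tau_1,\dots,\tau_k$.*

### 3.2. Local solutions with a wrong number of change points

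Below the threshold, the existence of good local solutions forces the existence of bad ones.

**Theorem 3.3.** *Assume* (R1)–(R3) *and $d\max(h,Ld/M)=O(\sqrt n)$. For every sequence of penalties satisfying* (TI1) *as in Definition* 2.1, *there are non-random signals in $\mathcal M$ with one change point such that, with probability tending to one, $\aleph$ contains a local solution with zero or two change points.*

The following heuristic explains the result; it is not used in the proofs. Take a smooth penalty and put $\lambda=P'(0+)$ and $g(z)=\lambda-P'(z)$. Two successive increases of order $d$ can be fitted without a false change between them only if $g(z)\gg\sqrt n$ at some $z\asymp d$.

Now replace a true jump $2z$ by two jumps $z$, placed $m$ observations to either side. This configuration satisfies the first-order conditions when $m<g(z)/z$, and it is stable when $m>g'(z)$. Unless the search space excludes it, we therefore need $g'(z)\ge g(z)/z$. Then $g$ grows at least linearly up to sizes of order $M$, so $\lambda\gg\sqrt n\,M/d$. The shrinkage $\lambda/L$ must stay below $d$. For $L\asymp n$ and fixed $M$, this gives $d\gg n^{-1/4}$.

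### 3.3. Estimation accuracy

Both corollaries follow by substitution in Theorem 3.1. Write $x\gg y$ if $x/y\to\infty$.

**Corollary 3.1.** *Let $d$ and $M$ be fixed, and let $h$ and $f$ be arbitrary subject to* (R1)–(R2).

(i) *The property is attainable for some tolerances if and only if $L\gg\sqrt n$.*

(ii) *If $L\asymp n$, it is attainable if and only if $r\gg n^{-1/2}$ and $s\gg n^{1/2}$.*

Theorem 3.2(iii) of [5] bounds the errors of the levels and relative locations by $n^{\beta+\varepsilon-1}$, with $\beta>1/2$. By Corollary 3.1, no penalty improves the exponent $1/2$ uniformly over $\mathcal M$. On the other hand, in the present model the restriction on fitted regime lengths can be dropped, and the number of changes may grow.

**Corollary 3.2.** *Let $M$ be fixed, $L\asymp n$, $h=\lceil n^\kappa\rceil$ with $0\le\kappa<1$, $d=n^{-\delta}$ with $\delta>0$, and $0<f\le d$. For tolerances satisfying* (R3), *the property is attainable exactly as follows.*

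| Range of $\delta$ | Attainable if and only if |
|---|---|
| $\delta<\kappa-1/2$ | $r\gg n^{-1/2}$ and $s\gg n^{1/2+\delta}$ |
| $\kappa-1/2\le\delta<1/4$ | $r\gg n^{\delta-1/2}$ and $s\gg n^{1/2+\delta}$ |
| $\delta\ge\max\{\kappa-1/2,\,1/4\}$ | never |

Conditions MUB1–MUB3 of [5] require $\beta>1/2$, $2\beta-\alpha<\kappa$ and $\delta<(\kappa-\alpha)/2$, which together imply $\delta<\kappa-1/2$. Thus, when the true jumps may be of the smallest order admitted by the search space, this inequality marks exactly where root-$n$ accuracy is lost. It also marks the end of true identification when $\kappa\ge3/4$. For $\kappa<3/4$, identification continues up to $\delta=1/4$.

Large jumps are an obstacle in their own right. For $d=1$, $L\asymp n$ and $h\le\sqrt n$, the property is attainable for some tolerances if and only if $M=o(\sqrt n)$.

## 4. Concluding remarks

Requiring all local solutions to be correct has a polynomial cost. In the setting of Corollary 3.2 with $\kappa\le3/4$, jumps between $n^{-1/2+\varepsilon}$ and $n^{-1/4}$ are statistically detectable, yet no penalty identifies them uniformly.

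The lower bound concerns one non-random penalty, used at every position and for every signal in the class. It does not cover position-dependent weights or data-dependent penalties. Its proof also applies when $f=0$, but sufficiency is claimed only for $f>0$. Thresholds for other likelihoods and for vector parameters are not determined here.

## Appendix A: Restricted local solutions

Put

$$S_t=\sum_{i\le t}(\theta_i-X_i),\qquad W_t=\sum_{i\le t}\varepsilon_i,\qquad \omega=\max_{0\le i,j\le n}|W_i-W_j|.$$

Kolmogorov's inequality gives

$$\Pr(\omega\ge x)\le4n/x^2.\tag{A.1}$$

For any penalty, let $\lambda=\liminf_{z\downarrow0}P(z)/z\in[0,\infty]$. This agrees with the notation in (2.1). For $u>0$, write $y\in\partial P(u)$, and call $y$ a *subgradient*, if

$$P(z)\ge P(u)+y(z-u)+o(|z-u|)\qquad\text{as }z\to u.$$

Subgradients of a penalty are non-negative, since $P$ is non-decreasing.

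Let $J$ be the set of change points of $\theta$. Following [5], call $\theta$ a *restricted local solution* if it minimizes $Q$ locally among vectors with change points in $J$. The next result extends Propositions A.1 and A.2 of [5], for least squares, to non-smooth penalties.

**Proposition A.1.** (i) *A restricted local solution satisfies $S_n=0$ and $\operatorname{sign}(\xi_t)S_t\in\partial P(|\xi_t|)$ for $t\in J$.*

(ii) *A local solution is a restricted local solution, and $|S_t|\le\lambda$ for $t\notin J$.*

(iii) *A restricted local solution with $|S_t|<\lambda$ for all $t\notin J$ is a local solution.*

**Proof.** In the coordinates $(\theta_1,\xi_1,\dots,\xi_{n-1})$, the quadratic part of $Q$ has partial derivatives $S_n$ and $S_n-S_t$. Varying one coordinate at a time gives (i) and (ii).

For (iii), choose $\lambda'$ with $\max_{t\notin J}|S_t|<\lambda'<\lambda$. Take $\theta'$ near $\theta$ and set its coordinates $\xi'_t$, $t\notin J$, to zero. The quadratic part increases by at most $\lambda'\sum_{t\notin J}|\xi_t'|$, and the penalty decreases by at least this amount. By restricted minimality, the resulting value of $Q$ is at least $Q(\theta)$. □

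Two identities are needed; compare [6]. Let $Y_t=\sum_{i\le t}X_i$. If $\theta$ is constant on $(j,l]$, $j\le t\le l$ and $w=(t-j)/(l-j)$, then

$$S_t=(1-w)S_j+wS_l+\{(1-w)Y_j+wY_l-Y_t\}.\tag{A.2}$$

This holds because the partial sums of $\theta$ are linear on $[j,l]$.

Next, for real $x,x'\in[0,n]$, put

$$G(x,x')=\frac{\min(x,x')\{n-\max(x,x')\}}{n},\qquad B_t=\frac tnW_n-W_t.$$

Then $|B_t|\le\omega$, and $G$ is 1-Lipschitz in each argument. Suppose that $\mu_i=D\,1\{i>\tau\}$. Minimizing over $\theta_1$ for given $\xi$ makes $S_n=0$. Since $G(t,t')$ is the inner product of the centred step vectors at $t$ and $t'$, we then have

$$Q=\text{const}+\frac12\sum_{t,t'}G(t,t')\xi_t\xi_{t'}-\sum_t\{DG(t,\tau)+B_t\}\xi_t+\sum_tP(|\xi_t|),\tag{A.3}$$

$$S_t=DG(t,\tau)-\sum_{t'}G(t,t')\xi_{t'}+B_t.\tag{A.4}$$

A local minimizer of (A.3) in non-zero variables $\xi_t$, $t\in J$, with the other variables held at zero, gives a restricted local solution.

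The last tool is a finite-dimensional form of the method of sub- and supersolutions.

**Proposition A.2.** *Let $F(x)=\sum_j\Psi(x_j)+R(x)$ with $R$ continuously differentiable, and let $x$ minimize $F$ over a product of closed intervals in $(0,\infty)$. Suppose that $\Psi$ has a subgradient at $x_j$ smaller than $-\partial_jR(x)$ whenever $x_j$ is a left endpoint, and one larger than $-\partial_jR(x)$ whenever $x_j$ is a right endpoint. Then $x$ is an unconstrained local minimizer of $F$.*

**Proof.** Let $x'$ be near $x$. If $x'_j$ lies outside its interval, then $x_j$ is the corresponding endpoint. With $y$ the assumed subgradient, replacing $x'_j$ by $x_j$ decreases $F$ by at least

$$\{y+\partial_jR(x)+o(1)\}(x'_j-x_j)\ge0.$$

After all such replacements, the point lies in the product of intervals, where $F\ge F(x)$. □

## Appendix B: Proofs of the main theorems

### B.1. Conventions

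Write $e_i=\theta_i-\mu_i$. We say that condition (G) holds with gap $\gamma$ if

$$\lambda\le3Ld,\qquad\gamma\ge80\sqrt n,\qquad y_0\le\lambda-\gamma\ \text{ for some }u_0\in[2d,4d],\ y_0\in\partial P(u_0).\tag{G}$$

In that case $\gamma\le\lambda\le nd$. The interval

$$I=\big[\gamma/(64d),\ \gamma/(32d)\big]$$

has length at least one, and every $m\in I$ satisfies $m\le3L/32\le n/32$.

### B.2. Proofs

**Proof of Theorem 3.2.** By (A.1), it suffices to work on the event $\omega<\rho/800$. For both tapers,

$$\lambda\le Lr/50,\qquad\omega<ad/4\le\lambda/2.$$

Since $0\le P'\le\lambda$, every local solution has $|S_t|\le\lambda$ for all $t$. Hence

$$\Big|\sum_{j<i\le l}e_i\Big|\le2\lambda+\omega\le3\lambda\qquad(0\le j<l\le n).\tag{B.1}$$

*Existence.* Minimize $Q$ over the vectors that are constant on the true regimes and have levels within $r$ of the true ones. Their jump sizes are at least $d$, so $Q$ is differentiable in the levels. The derivative in a level is the regime length times the level error, plus a term of modulus at most $2\lambda+\omega<Lr$. The minimum is therefore interior. It is a restricted local solution in $\aleph$ whose jump sizes exceed $d$.

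At $\tau_0,\dots,\tau_{k+1}$ we have $|S_t|\le P'(d)=\lambda-ad/2$. By (A.2), $|S_t|\le\lambda-ad/2+\omega<\lambda$ everywhere. Proposition A.1(iii) shows that this vector is a local solution.

From now on, let $\theta$ be any local solution in $\aleph$.

*Short taper.* Call a non-empty intersection of a true regime and a fitted regime a *piece*. Call it *long* if its length is at least $h/2$. On a long piece, (B.1) gives $|e_i|\le6\lambda/h<d/2$.

Every regime, true or fitted, contains a long piece. Indeed, either it consists of at most two pieces, or it contains a whole regime of the other kind. It cannot contain two long pieces. If it did, any pieces between them would be whole regimes, so it would contain two adjacent long pieces. Exactly one of $\theta$ and $\mu$ jumps at their common boundary, so $e$ would change there by at least $d$, a contradiction.

The long pieces thus give an order-preserving bijection between true and fitted regimes. In particular, $\theta$ has exactly $k$ change points $t_1<\dots<t_k$. Between $t_j$ and $\tau_j$, the error is constant with modulus at least $2d-d/2$. By (B.1),

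$$|t_j-\tau_j|\le3\lambda/d\le\min(s,L/4).$$

Each long piece therefore has length at least $L/2$, and its level error is at most $6\lambda/L\le r$.

*Long taper.* Here $P'\ge\lambda/2>\omega$ and $a\le\min(s,L/8)$.

*Step 1: spacing.* Suppose that $\theta$ is not constant, and let $(j,l]$ be a regime with the largest level. Proposition A.1(i) gives $S_l-S_j\le-\lambda/2$, so $\sum_{j<i\le l}e_i<0$. Hence $\max_i\theta_i<M$. Likewise $\min_i\theta_i>0$.

All jump sizes thus lie in $[d,M]$, where $P''=-a$. The second derivative of $Q$ in the level of an interior regime is its length minus $2a$. Consequently, *fitted change points are at least $2a$ apart*.

*Step 2: distance to a true change.* Let $t$ be a fitted change point with $\tau_{j-1}<t<\tau_j$, and put $u=|\xi_t|$. We claim:

(a) if $e_{t+1}\xi_t>0$, then $\tau_j<n$ and $(\tau_j-t)|e_{t+1}|<a(u-d/4)$;

(b) if $e_t\xi_t<0$, then $\tau_{j-1}>0$ and $(t-\tau_{j-1})|e_t|<a(u-d/4)$.

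By reversal of sign and of time, it suffices to prove (a) with $\xi_t>0$. Then $S_t=\lambda-a(u-d/2)>\omega$. If $t<i\le\tau_j$ and $\theta_{t+1}\le\dots\le\theta_i$, then

$$S_i\ge S_t+(i-t)e_{t+1}-\omega>0.$$

A positive $S_i$ excludes both $i=n$ and $\xi_i<0$. By induction, the inequality holds up to $i=\tau_j$. Now $S_{\tau_j}\le\lambda$ and $\omega<ad/4$ give (a).

*Step 3: counting.* In Step 2 we have $e_{t+1}-e_t=\xi_t$, so (a) or (b) applies with an error of modulus at least $u/2$. Every fitted change point therefore lies in one of the disjoint windows $|t-\tau_j|<2a$, $1\le j\le k$.

It follows that each true regime has a central piece of length at least $L-4a\ge L/2$. On it, (B.1) gives $|e_i|\le6\lambda/L\le\min(r,d/4)$. Successive central pieces thus have different fitted levels, so each window contains a fitted change point.

Let $t$ be the first one in the window of $\tau_j$. If $t<\tau_j$, then $|e_t|\le d/4$. So (a) applies with $|e_{t+1}|\ge u-d/4$, and gives $\tau_j-t<a$. By (b), the last one is less than $\tau_j+a$. All fitted change points in the window thus lie in $(\tau_j-a,\tau_j+a)$, and Step 1 shows that there is exactly one. Since $a\le s$ and each fitted regime contains the corresponding central piece, $\theta$ is accurate. □

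**Proof of Theorem 3.1.** *Sufficiency.* Theorem 3.2 covers $f=d$. For $f<d$, take $P$ from that theorem and put

$$\tilde P(z)=P(z)+K\{\min(z,d)-f/2\}_+,\qquad K=n(M+\rho).$$

A linear part followed by a steep part is also the shape of the modified penalties in [5].

Work on the event $\omega<\rho/800$. Proposition A.1(i), applied to the regimes with the largest and smallest levels, shows that every local solution takes values between $\min_iX_i$ and $\max_iX_i$. Hence $|S_t|\le n(M+2\omega)<K$. The penalty $\tilde P$ has derivative at least $K$ on $[f,d)$ and has no subgradient at $d$. So its local solutions in $\aleph(h,f)$ have all jump sizes greater than $d$.

Near any vector whose jump sizes exceed $d$, the criteria for $P$ and $\tilde P$ differ by a constant. These local solutions are therefore local solutions for $P$ in $\aleph(h,d)$, and are accurate. For the same reason, the solution constructed in the proof of Theorem 3.2 is a local solution for $\tilde P$.

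*Necessity.* Suppose that the property holds. By Lemma B.1(i) and (TI2), $\lambda\le3Ld$ for all large $n$. By Lemma B.1(ii), condition (G) eventually holds with

$$\gamma/\sqrt n\to\infty,\qquad\lambda\le2Lr+3\gamma.$$

In particular, $\Pr(\omega\le\gamma/64)\to1$. The local solution of Lemma B.2 must be accurate, so for large $n$,

$$sd\ge\gamma/64,\qquad Lr\ge\gamma/128.$$

Thus $\lambda\le386Lr$. By (TI2), hypothesis (B.2) of Lemma B.3 must fail for all large $n$. Hence

$$\frac{\gamma}{64d}<\max(h,5\lambda/M)\le1930\max(h,Lr/M).$$

Each of the three terms defining $\rho$ is at least a constant multiple of $\gamma$, so $\rho/\sqrt n\to\infty$. The lemmas use only signals with at most two change points. □

**Proof of Theorem 3.3.** For those $n$ with $\lambda>3Ld$, use the signal of Lemma B.1(i). Along the remaining $n$, Lemma B.1(ii) gives (G) with $\gamma/\sqrt n\to\infty$, while

$$d\max(h,5\lambda/M)\le15\,d\max(h,Ld/M)=O(\sqrt n).$$

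So (B.2) eventually holds, and Lemma B.3 and (A.1) finish the proof. □

### B.3. Technical lemmas

**Lemma B.1.** *Suppose that* (TI1) *holds with probability tending to one, uniformly over the signals in $\mathcal M$ with at most two change points.*

(i) *Along any subsequence with $\lambda>3Ld$, the sample mean, viewed as a constant vector, is a local solution for the signal $\mu_i=2d\,1\{i>L\}$ with probability tending to one.*

(ii) *Along any subsequence with $\lambda\le3Ld$, condition* (G) *eventually holds with a non-random gap satisfying $\gamma/\sqrt n\to\infty$ and $\lambda\le2Lr+3\gamma$.*

**Proof.** Let $t=\lfloor n/2\rfloor$.

(i) For $\mu=0$, an accurate local solution is constant and has $S_t=B_t$. Hence $\Pr(|B_t|\le\lambda)\to1$, and the central limit theorem gives $\lambda/\sqrt n\to\infty$. For the stated signal, (A.4) shows that the constant fit has

$$\max_i|S_i|\le2dL+\omega,$$

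which is less than $\lambda$ with probability tending to one. Apply Proposition A.1(iii).

(ii) Put

$$y_*=\inf\{y:\ y\in\partial P(u),\ 2d\le u\le4d\},\qquad\gamma=(\lambda-y_*)/2.$$

Take the signal with levels $0,3d,6d$ and change points $L$ and $n-L$. By (R1) and (R3), an accurate local solution has two upward jumps with sizes in $[2d,4d]$, at points $t_1\le3n/8$ and $t_2\ge5n/8$. So $y_*$ is finite for large $n$, and $S_{t_1},S_{t_2}\ge y_*$.

Apply (A.2) on $(t_1,t_2]$. The partial sums of $\mu$ are convex, so their contribution to the braces is non-negative. Therefore

$$\lambda\ge S_t\ge y_*+V_n,\qquad V_n=\min_{|i-n/2|\ge n/8}(W_i-W_t).$$

It follows that $\Pr(V_n\le2\gamma)\to1$.

By Donsker's theorem [1], the rescaled partial sums converge weakly in the uniform norm to a standard Brownian motion $\mathbb W$ on $[0,1]$. Thus $V_n/\sqrt n$ converges in law to

$$\min_{|x-1/2|\ge1/8}\{\mathbb W(x)-\mathbb W(1/2)\}.$$

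This variable exceeds any given constant with positive probability, because Wiener measure has full support among continuous paths starting at zero. Hence $\gamma/\sqrt n\to\infty$. Since $y_*<\lambda-\gamma$, condition (G) follows.

Finally, $y_*\le S_{t_1}\le t_1r+\omega\le2Lr+\gamma$ with probability tending to one. The two ends of this chain are non-random, so eventually $\lambda=y_*+2\gamma\le2Lr+3\gamma$. □

**Lemma B.2 (Displaced solution).** *Under* (G), *there is a non-random $D\in[2d,9d]$ with the following property. If $\mu_i=D\,1\{i>L\}$ and $\omega\le\gamma/64$, then $\aleph$ contains a local solution with a single change point $t\ge L+\gamma/(64d)$ and with first level at least $\gamma/(128L)$.*

**Proof.** Choose an integer $m\in I$, and put $t=L+m$, $A=G(t,t)$ and $H=G(L,t)$. Then $1\le A/H=t/L\le35/32$ and $H\ge0.7L$. Define

$$D=(Au_0+\lambda-\gamma/2)/H.$$

Since $\lambda\le3Ld$, we have $2d\le D\le9d$.

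Let $u$ minimize $P(u)+Au^2/2-(HD+B_t)u$ over $[u_0,\infty)$. Since

$$HD+B_t-Au_0=\lambda-\gamma/2+B_t>y_0,$$

Proposition A.2 and (A.3) give a restricted local solution with the single jump $u$ at $t$. It lies in $\aleph$.

By (A.4), $Z_i=S_i-B_i$ is linear between the points $0,L,t,n$ and vanishes at $0$ and $n$. Moreover,

$$Z_t=HD-Au,\qquad Z_L=(L/t)(Z_t+mD).$$

From $S_t\ge0$ and $u\ge u_0$, we get $-\omega\le Z_t\le\lambda-\gamma/2$. Also $\gamma/32\le mD\le9\gamma/32$. Hence $-\omega\le Z_i\le\lambda-7\gamma/32$ for all $i$. So $|S_i|<\lambda$, and the vector is a local solution.

Finally, $0\le S_t=t\theta_1-mD-W_t$ gives $\theta_1\ge\gamma/(64t)\ge\gamma/(128L)$. □

**Lemma B.3 (Split solution).** *Assume* (G) *and*

$$\gamma/(64d)\ge\max(h,\,5\lambda/M).\tag{B.2}$$

*There is a non-random $D\in[2d,M]$ with the following property. If $\mu_i=D\,1\{i>\lfloor n/2\rfloor\}$ and $\omega\le\gamma/64$, then $\aleph$ contains a local solution with exactly two change points.*

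**Proof.** Choose $m\in I$ such that $t_1=n/2-m$ and $t_2=n/2+m$ are integers. Put

$$A=t_1^2/n,\qquad\nu=2mt_1/n,\qquad H=t_1/2.$$

Then $G(t_1,t_2)=A$, $G(t_j,t_j)=A+\nu$ and $G(t_j,n/2)=H$. Since $m\le n/32$,

$$m/2\le\nu\le m,\qquad15/16\le A/H\le1,\qquad H\ge n/8.$$

Define $\Psi(z)=P(z)+\nu z^2/2$ and

$$y_-=\lambda-7\gamma/8,\qquad y_c=\lambda-3\gamma/4,\qquad y_+=\lambda-5\gamma/8.$$

At $u_0$, the function $\Psi$ has the subgradient $y_0+\nu u_0\le y_-$. In particular, $u_0<y_+/\nu$.

*Step 1: the first point at which the slope recovers.* Let $U$ be the set of $z\ge u_0$ at which $\Psi$ has a subgradient at least $y_+$. The function $\Psi(z)-y_+z$ is lower semicontinuous. It is strictly increasing for $z\ge y_+/\nu$, because $P$ is non-decreasing. It therefore attains its minimum over $[u_0,\infty)$ at some

$$z_*\le y_+/\nu\le2\lambda/m.$$

By Proposition A.2, $z_*$ is an unconstrained local minimizer. So $y_+\in\partial\Psi(z_*)$ and $z_*\in U$.

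Put $u_*=\inf U$, and choose $u_1\in U$ with

$$u_1\le z_*,\qquad A(u_1-u_*)\le\gamma/16.$$

*Step 2: the signal.* Set

$$D=\{A(u_0+u_1)+y_c\}/H.$$

This number is non-random and at least $2d$. By (B.2),

$$D\le2u_1+8\lambda/n\le5\lambda/m\le M,$$

so $\mu\in\mathcal M$. Using $\lambda\le nd$, $d\le1$ and $\gamma\ge80\sqrt n$, we also get $D\le320n/\gamma\le\gamma/20$. To absorb the rounding of $n/2$, put

$$E_i=B_i+D\{G(i,\lfloor n/2\rfloor)-G(i,n/2)\}.$$

Then $|E_i|\le\omega+D/2<\gamma/16$.

*Step 3: a restricted local solution.* For upward jumps $u$ at $t_1$ and $v$ at $t_2$, the criterion (A.3) equals, up to a constant,

$$F(u,v)=\Psi(u)+\Psi(v)+\frac A2(u+v)^2-(HD+E_{t_1})u-(HD+E_{t_2})v.$$

Let $(u,v)$ minimize $F$ over the possibly degenerate square $[u_0,u_1]^2$, and put

$$y=HD-A(u+v)=y_c+A(u_0+u_1-u-v).$$

The negative partial derivatives of the last three terms of $F$ are $y+E_{t_1}$ and $y+E_{t_2}$.

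If either coordinate equals $u_0$, then $y\ge y_c$, and both quantities exceed $y_-$. If either coordinate equals $u_1$, then $y\le y_c$, and both are less than $y_+$. By Proposition A.2, $(u,v)$ is an unconstrained local minimizer of $F$.

The corresponding restricted local solution has regime lengths $t_1,2m,t_1$, all at least $h$, and jump sizes at least $2d$. So it lies in $\aleph$.

*Step 4: local minimality.* We have $y+E_{t_1}\in\partial\Psi(u)$. If $u<u_*$, then $u\notin U$, so $y<y_++\gamma/16$. If $u\ge u_*$, then $y\le y_c+A(u_1-u_*)\le y_c+\gamma/16$. In both cases,

$$y\le\lambda-9\gamma/16.$$

By (A.4), $S_i=Z(i)+E_i$, where

$$Z(x)=DG(x,n/2)-uG(x,t_1)-vG(x,t_2).$$

This function is linear between the points $0,t_1,n/2,t_2,n$. Its values at these points are

$$0,\qquad y-\nu u,\qquad y(1+m/t_1),\qquad y-\nu v,\qquad0.$$

Since $S_{t_1},S_{t_2}\ge0$, the second and fourth values, and hence $y$, are at least $-\gamma/16$. Also $ym/t_1\le4\lambda m/n\le4dm\le\gamma/8$. Therefore

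$$-\gamma/8\le Z(x)\le\lambda-7\gamma/16\qquad(0\le x\le n).$$

As $|E_i|<\gamma/16$ and $\gamma\le\lambda$, it follows that $|S_i|<\lambda$ for every $i$. Proposition A.1(iii) completes the proof. □
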